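\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Det}{Det}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Adaptivity Cannot Replace Randomness in SDCA:\\ The Deterministic Inner Product Complexity\\ of Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

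\begin{abstract}
Adaptive variants of Stochastic Dual Coordinate Ascent (SDCA) use dual residues to decide which coordinates to update. We ask whether such information can replace random sampling altogether. We consider $\ell_2$-regularized empirical risk minimization with condition number $\kappa$ and $n$ examples of norm at most one in dimension $d\ge n$. Algorithms access the data only through inner products or, more generally, through adaptively chosen linear measurements of the Gram matrix. All other computation is free.

For the quadratic and logistic losses, we prove that the best deterministic algorithm needs $\Theta(nT_*)$ measurements to reach relative accuracy $\epsilon$, where $T_*=\kappa^{1/3}\log^{2/3}(1/\epsilon)$. This holds for large $n$ whenever $e^{-\kappa}\le\epsilon\le1/9$ and $\log^4n\le T_*\le n/\log^2n$. A full-batch conjugate gradient method attains the bound, so in this range no cyclic, greedy or other deterministic selection rule improves on it by more than a constant factor in the worst case. For $\kappa=n$ and fixed accuracy the deterministic cost is $\Theta(n^{4/3})$, whereas random sampling costs $O(n)$. The lower bound comes from a resisting oracle that keeps changing a positive semidefinite matrix while preserving every past measurement exactly.

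\medskip
\noindent\textbf{Keywords:} SDCA, Adaptive Sampling, Deterministic Algorithms, Lower Bounds, Conjugate Gradients
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n\in\R^d$ be training examples, let $\phi_1,\dots,\phi_n:\R\to\R$ be $L$-smooth losses and let $\lambda>0$. This paper concerns the Empirical Risk Minimization (ERM) problem
\begin{equation}\label{P}\tag{P}
\min_{w\in\R^d}P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\norm{w}^2 .
\end{equation}
We normalize $\norm{x_i}\le1$ and call $\kappa=L/\lambda$ the condition number.

The best known general methods for \eqref{P} are randomized. For convex losses, SDCA \cite{sdca} and its dual free form \cite{dualfree} need $n+\kappa$ steps up to a logarithmic factor. Accelerated methods such as Katyusha \cite{katyusha} need $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ steps. Each step evaluates a constant number of inner products $x_i^Tw$.

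Much work aims to choose $i$ better than by a blind draw. Csiba, Qu and Richt\'arik \cite{adasdca} sample according to the dual residues. He, Tappenden and Tak\'a\v{c} \cite{source} do so in the dual free setting, and they spread the cost of computing residues over a mini-batch or an epoch. The Gauss--Southwell rule \cite{nutini} simply takes the largest residue. These developments lead to the following question. \emph{If a method may inspect whichever residues it likes, paying for each one, does it still need randomness?}

Existing lower bounds do not answer this. For general finite sums, Woodworth and Srebro \cite{ws}, improving on \cite{ab}, proved that deterministic methods need order $n\sqrt\kappa$ component gradients. Their components are not functions of a single linear form, and their bound does not hold for \eqref{P}. Indeed, the Hessian of the data term has trace at most $L$, and for quadratic losses conjugate gradients then needs only $O(\kappa^{1/3})$ passes at fixed accuracy; see \cite{axelsson,liu}. The bounds of Arjevani and Shamir \cite{arjevani} concern oblivious update rules, and those of Sun and Ye \cite{sunye} concern cyclic coordinate descent. Matrix-vector lower bounds \cite{dem,shamir} charge one unit for a whole product, so they give no factor $n$ when single inner products are counted. The price of determinism has also been studied for matrix approximation from entries \cite{universal} and for nonconvex zeroth-order optimization \cite{peng}. We know of no earlier result that separates all deterministic inner product methods for \eqref{P} from randomized ones.

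\medskip
\noindent{\bf Notation and Assumptions.}
The matrix $X\in\R^{n\times d}$ has rows $x_i^T$, and $K=XX^T$ is the Gram matrix. The average loss in \eqref{P} is always assumed to be convex in $w$. We write $w^*$ for the minimizer and $P^*=P(w^*)$. A point $w$ has \emph{relative accuracy} $\epsilon$ if $P(w)-P^*\le\epsilon\,(P(0)-P^*)$.

The symmetric $n\times n$ matrices form the space $\Sym^n$, with inner product $\langle A,B\rangle=\tr(A^TB)$, Frobenius norm $\norm{\cdot}_F$ and operator norm $\norm{\cdot}$. For a subspace $V\subseteq\R^n$, $I_V$ is the orthogonal projector onto $V$, and $\Sym(V)$ is the set of symmetric matrices with range in $V$. We put $\ell=\log n$. The letters $c,C,n_0$ denote positive absolute constants, which may change from line to line and have not been optimized.

\subsection{Contributions}

All results count queries in the model of Section~\ref{sec:model}. The lower bounds are worst-case statements for $n\ge n_0$ and $d\ge n$.

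\medskip
\noindent{\bf A lower bound for every deterministic method.}
Consider the quadratic or logistic loss, and let $\ell^4\le T\le cn/\ell^2$. After $nT$ queries, every deterministic method has relative error at least $\frac13\exp(-CT^{3/2}/\sqrt\kappa)$ on some data set (Theorem~\ref{thm:lower}). The queries may be arbitrary linear measurements of $K$, answered exactly. Memory and computation are unrestricted.

\medskip
\noindent{\bf The deterministic complexity up to constants.}
A dual free conjugate gradient method matches this rate for $T\le\kappa$ (Theorem~\ref{thm:upper}). For these two losses the deterministic complexity is therefore $\Theta(n\kappa^{1/3}\log^{2/3}(1/\epsilon))$ in the parameter range of Corollary~\ref{cor:tight}. The exponent $1/3$ in the upper bound is known. The new fact is that working with individual examples cannot improve it.

\medskip
\noindent{\bf The value of randomness.}
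At $\kappa=n$ and fixed accuracy, random sampling beats every deterministic method by a factor of order at least $n^{1/3}$ for these losses. A polynomial gap also holds for coordinate descent on quadratics whose coordinate-wise condition number is at most $2$, at relative accuracy $n^{-2}$ (Corollary~\ref{cor:cd}).

\subsection{Outline}
Section~\ref{sec:model} defines the model and the deterministic algorithm. Section~\ref{sec:results} states the complexity results. Section~\ref{sec:oracle} describes the resisting oracle behind the lower bound. All proofs are in the appendix.

\section{Inner Product Methods}\label{sec:model}

The methods discussed above keep their iterates in the form
\begin{equation}\label{eq:map}
w(\alpha)=\frac1{\lambda n}X^T\alpha,\qquad \alpha\in\R^n .
\end{equation}
Inner products between such vectors, or between such a vector and an example, are linear functions of $K$. We allow all linear functions.

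\begin{definition}[Inner product method]
The method knows $n$, $\lambda$ and the losses. A \emph{query} is a matrix $A\in\Sym^n$, and its answer is $\langle A,K\rangle$. After its last query the method outputs some $\alpha\in\R^n$, which represents $w(\alpha)$. The method is \emph{deterministic} if each query and the output are functions, of any kind, of the preceding answers. An \emph{epoch} is $n$ queries.
\end{definition}

\begin{definition}[Dual residue, \cite{adasdca,source}]
The dual residue at $\alpha$ is the vector $r$ with entries $r_i=\alpha_i+\phi_i'(x_i^Tw(\alpha))$.
\end{definition}

One entry of the residue costs one query, and $\nabla P(w(\alpha))=X^Tr/n$. Algorithm~\ref{alg:cg} minimizes $P$ over the span of all past gradients. This is the idealized conjugate gradient method \cite{ny,drori}, written in terms of residues. Once the vectors $Kr^{(j)}$ are known, so are $Xw(\alpha)$ and $\norm{w(\alpha)}$ for every $\alpha$ in the span of the $r^{(j)}$. Each iteration therefore costs one epoch.

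\begin{algorithm}[ht]
\caption{Dual free conjugate gradients}\label{alg:cg}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $\alpha^{(0)}=0$
\FOR{$t=0,1,2,\dots$}
\STATE Form the dual residue $r^{(t)}$ at $\alpha^{(t)}$ from the stored answers
\STATE Query the $n$ entries of $Kr^{(t)}$
\STATE {\bf Update:} $\alpha^{(t+1)}\in\arg\min\{P(w(\alpha)):\alpha\in\spn(r^{(0)},\dots,r^{(t)})\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Adaptive SDCA as an inner product method}

SDCA and dual free SDCA are inner product methods under any selection rule that is computed from residues or Gram entries. Such rules include cyclic orders, greedy selection from fresh or stale residues, and adaptive mini-batches. Incremental gradient methods, SAGA, SVRG, Katyusha and L-BFGS are also covered when started at zero. A randomized method becomes deterministic when its seed is fixed before the data are chosen.

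The model excludes methods that use individual features, such as primal coordinate descent or sketching in feature space. Our lower bounds say nothing about those methods, and they are not bounds on the running time of arbitrary programs.

\section{Complexity Analysis}\label{sec:results}

\subsection{Upper bound: the average of the losses is convex}

\begin{theorem}\label{thm:upper}
Suppose that every $\phi_i$ is $L$-smooth, that $\norm{x_i}\le1$ and that the average loss is convex. Individual losses may be nonconvex. After $T\ge1$ epochs, the iterate $w^{(T)}=w(\alpha^{(T)})$ of Algorithm~\ref{alg:cg} satisfies
\[
P(w^{(T)})-P^*\le 2^{\,1-\frac T4\sqrt{T/(T+\kappa)}}\;\big(P(0)-P^*\big).
\]
\end{theorem}

\subsection{Lower bound: all losses are equal and convex}

The lower bound uses a single known loss, so all the difficulty lies in the data.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $d\ge n$ and $\lambda>0$, and let $T$ be an integer with $1\le T\le cn/\ell^2$. Let $\phi_i=\phi$ for all $i$, where $\phi$ is convex, smooth and twice differentiable at $0$, with $\phi'(0)\ne0$ and $\phi''(0)>0$. Put $\kappa_0=\phi''(0)/\lambda$ and
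\[
\rho_T=\exp\Big(-CT\sqrt{(T+\ell^4)/\kappa_0}\Big).
\]
Fix any deterministic inner product method that makes at most $nT$ queries.
\begin{enumerate}
\item[(i)] There are unit vectors $x_1,\dots,x_n\in\R^d$ on which its output $w$ satisfies
\[
P(w)-P^*\ge\tfrac13\,\rho_T\,\big(P(0)-P^*\big)>0 .
\]
\item[(ii)] If $\phi(z)=\frac12(z-1)^2$ and $\kappa_0\ge C(T+\ell^4)$, there are unit vectors on which $P(w)-P^*\ge\rho_T/12$.
\end{enumerate}
\end{theorem}

In part (ii) we have $P(0)=1/2$, so the error is large in absolute terms as well.

\subsection{Consequences}

For the quadratic loss $\frac12(z-1)^2$ and the logistic loss $\log(1+e^{-z})$ we have $\phi''(0)=L$, so $\kappa_0=\kappa$. Fix one of these two losses and a dimension $d\ge n$. Let $\Det(n,\kappa,\epsilon)$ be the least number of queries with which a deterministic method reaches relative accuracy $\epsilon$ on all data with $\norm{x_i}\le1$.

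\begin{corollary}\label{cor:tight}
Let $n\ge n_0$ and $e^{-\kappa}\le\epsilon\le1/9$. Suppose that $T_*=\kappa^{1/3}\log^{2/3}(1/\epsilon)$ satisfies $\ell^4\le T_*\le n/\ell^2$. Then
\[
c\,nT_*\le\Det(n,\kappa,\epsilon)\le C\,nT_* .
\]
\end{corollary}

In comparison, Katyusha reaches expected relative accuracy $\epsilon$ with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ queries \cite{katyusha}. At fixed accuracy and in the range of Corollary~\ref{cor:tight}, determinism thus costs a factor of order at least $\min\{\kappa^{1/3},\,n^{1/2}\kappa^{-1/6}\}$. This is a power of $n$ whenever $\kappa=n^a$ with $0<a<3$.

A few random bits do not close the gap.

\begin{corollary}\label{cor:bits}
Consider an inner product method that uses at most $b$ random bits and at most $m$ queries. If it reaches relative accuracy $\epsilon$ with positive probability on all data with $\norm{x_i}\le1$, then $m\ge2^{-b}\Det(n,\kappa,\epsilon)-n$. In particular, for $\kappa=n$ and $\epsilon=1/9$, a cost of $n^{1+o(1)}$ queries requires $b\ge(\frac13-o(1))\log_2n$.
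\end{corollary}

The last consequence concerns coordinate descent in its usual oracle model.

\begin{corollary}\label{cor:cd}
Let $n\ge n_0$, and consider the functions $f(\alpha)=\frac12\alpha^TA\alpha-\one^T\alpha$ on $\R^n$ with $A\succeq I$ and $A_{ii}=2$ for all $i$. A deterministic algorithm that reaches relative accuracy $n^{-2}$ on all of them must evaluate at least $c\,n^{4/3}\log^{2/3}n$ partial derivatives or function values in the worst case.
\end{corollary}

On this class, uniformly random coordinate descent reduces the expected error by a factor $1-\frac1{2n}$ per step \cite{ll}. It therefore needs only $O(n\log n)$ partial derivatives.

\section{The Resisting Oracle}\label{sec:oracle}

The hard instance contains the classical tridiagonal chain \cite{ny,nesterov}. As in \cite{ws}, the oracle adds one link to the chain after every $\Theta(n)$ queries. The new difficulty is consistency. A new chain vector has only $n$ degrees of freedom, while after $t$ links there are $\Theta(nt)$ past answers to preserve. The Gram matrix must also stay positive semidefinite with unit diagonal.

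We therefore write $K$ as a chain plus a \emph{background} that is close to the identity in most directions. Each change of the chain is offset by a change of the background with exactly the same measurements. For a subspace $\cA\subseteq\Sym^n$, write $M\equiv_\cA M'$ if $\langle A,M-M'\rangle=0$ for all $A\in\cA$.

\subsection{Putting the queries in flat position}

\begin{definition}[Flatness]
A subspace $\cF\subseteq\Sym^n$ is \emph{$\beta$-flat} if an orthonormal basis $F_1,\dots,F_p$ of $\cF$ satisfies $\sum_sF_s^2\preceq\beta I$.
\end{definition}

The sum does not depend on the basis, and taking traces gives $p\le\beta n$. Flatness means that no direction of $\R^n$ has received more than about $\beta$ measurements. The next lemma shows that any set of queries becomes flat after a few directions are damped. It is a matrix analogue of Lewis's change of density \cite{lewis}.

\begin{lemma}\label{lem:flat}
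Let $V\subseteq\R^n$ and $\cA\subseteq\Sym^n$ be subspaces with $\dim\cA\le m$, and let $\beta>0$. There is a matrix $S$ with $0\preceq S\preceq I_V$ and $\tr(I_V-S^2)\le m/\beta$ such that $S\cA S$ is $\beta$-flat.
\end{lemma}

Let $U\subseteq V$ be the span of the eigenvectors of $S$ with eigenvalue at least $1/2$. The trace bound gives
\begin{equation}\label{eq:codim}
\dim V-\dim U\le\frac{4m}{3\beta}.
\end{equation}

\subsection{Masking a new direction}

From now on we fix $\delta=10^{-5}$, assume that
\begin{equation}\label{eq:beta}
\ell^4\le\beta\le\delta n/\ell^2,
\end{equation}
and measure changes of the background in the norm
\[
\tn{E}=\frac n\beta\norm{E}+\sqrt{\frac n\beta}\,\norm{E}_F .
\]

\begin{lemma}\label{lem:mask}
Let $n\ge n_0$, let \eqref{eq:beta} hold, and let $V,\cA,S,U$ be as above with $\dim U\ge0.9n$. Let $u$ be a uniformly random unit vector in a subspace $R\subseteq U$ with $\dim R\ge\delta n/2$, and put $W=V\cap u^\perp$. With probability at least $3/4$ all of the following hold.
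\begin{enumerate}
\item[(a)] For every $z\in U$ there is $E\in\Sym(W)$ with $E\equiv_\cA uz^T+zu^T$ and $\norm{E}_F\le C\norm{z}/\sqrt\ell$.
\item[(b)] There is $E\in\Sym(W)$ with $E\equiv_\cA uu^T$ and $\tn{E}\le C$.
\item[(c)] There are a subspace $Z$ with $\dim Z\ge\delta n$ and a linear map $\cE:Z\to\Sym(W\cap Z^\perp)$ such that $\cE(v)\equiv_\cA uv^T+vu^T$ for all $v\in Z$. Moreover, $\E\tn{\cE(g')}\le C\sqrt n$ for a standard Gaussian vector $g'$ in $Z$.
\end{enumerate}
\end{lemma}

By (b), the past queries cannot distinguish $uu^T$ from a matrix of operator norm $O(\beta/n)$. A background of unit size can therefore hide a link of weight about $n/\beta$. Part (a) detaches $u$ from the background. Part (c) prepares the next link. It masks that link against all the old queries in advance, so each new query will impose only one linear condition on the next vector.

\subsection{Growing the chain}

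Fix $\tau\in(0,1]$. Put $\tau_0=\tau$ and $\tau_j=1$ for $j\ge1$. For orthonormal vectors $u_0=\one/\sqrt n,u_1,\dots,u_t$, define
\[
J_t=\sum_{j=0}^{t-1}(\tau_ju_j-u_{j+1})(\tau_ju_j-u_{j+1})^T+\tau_t^2u_tu_t^T ,
\]
so that
\begin{equation}\label{eq:J}
J_{t+1}-J_t=2u_{t+1}u_{t+1}^T-\tau_t\big(u_tu_{t+1}^T+u_{t+1}u_t^T\big).
\end{equation}
For a chain with $N\ge1$ links we use the parameters
\begin{equation}\label{eq:param}
q=\lfloor\delta n/8\rfloor,\qquad \beta=64N/\delta+\ell^4,\qquad \gamma=c_0n/\beta,
\end{equation}
where $c_0$ is a small absolute constant. Algorithm~\ref{alg:oracle} summarizes the oracle, and Appendix~\ref{app:oracle} specifies its choices.

\begin{algorithm}[ht]
\caption{Resisting oracle}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $K_0=\gamma J_0+B_0$ has unit diagonal; $\cA_0$ is the space of diagonal matrices
\FOR{$t=0,\dots,N-1$}
\STATE Answer the next $q$ queries according to $K_t$
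\STATE Let $\cA_{t+1}$ be spanned by $\cA_t$, these queries and $B_t-I$
\STATE Put $\cA_{t+1}$ in flat position on the subspace where $B_t$ is close to $I$
\STATE Choose $u_{t+1}$ and $B_{t+1}$ so that $K_{t+1}=\gamma J_{t+1}+B_{t+1}\equiv_{\cA_{t+1}}K_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:oracle}
Let $n\ge n_0$ and $\tau\in(0,1]$, and suppose that the parameters \eqref{eq:param} satisfy \eqref{eq:beta}. Fix a deterministic method that makes at most $Nq$ queries. There are orthonormal vectors $u_0=\one/\sqrt n,u_1,\dots,u_N$ and a matrix $B\succeq0$ with $Bu_j=0$ for all $j$, such that $K=\gamma J_N+B$ has unit diagonal and the output $\alpha$ of the method on $K$ satisfies $u_N^T\alpha=0$.
\end{lemma}

The exponent $1/3$ can now be read off. For $N\ge\ell^4$ the links have weight $\gamma\asymp n/N$, so the ratio of link weight to regularization is $\sigma\asymp\kappa_0/N$. An output that misses the last link has relative error at least a constant times $\exp(-2N/\sqrt\sigma)$. This stays bounded away from zero until $N^3\asymp\kappa_0$.

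\begin{thebibliography}{99}
\small
\bibitem{ab} A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. \emph{ICML}, 2015.
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem{arjevani} Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. \emph{NIPS}, 2016.
\bibitem{axelsson} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48, 1986.
\bibitem{bbvh} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem{chaos} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. \emph{STOC}, 2025.
\bibitem{universal} R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva and D. P. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. \emph{ITCS}, 2024.
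\bibitem{adasdca} D. Csiba, Z. Qu and P. Richt\'arik. Stochastic dual coordinate ascent with adaptive probabilities. \emph{ICML}, 2015.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{drori} Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Math. Program.} 184, 2020.
\bibitem{source} X. He, R. Tappenden and M. Tak\'a\v{c}. Dual free adaptive minibatch SDCA for empirical risk minimization. arXiv:1801.08436, 2018.
\bibitem{ll} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{lewis} D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 1978.
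\bibitem{liu} Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nutini} J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss--Southwell rule than random selection. \emph{ICML}, 2015.
\bibitem{peng} Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
\bibitem{dualfree} S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. \emph{ICML}, 2016.
\bibitem{sdca} S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{J. Mach. Learn. Res.} 14, 2013.
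\bibitem{shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{sunye} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.} 185, 2021.
\bibitem{tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Preliminaries and Technical Results}

Let $M=\sum_ig_iM_i$ be a $d_1\times d_2$ matrix, where the $g_i$ are independent standard Gaussian variables. Put
\[
\mathsf s^2=\max\{\norm{\E MM^T},\norm{\E M^TM}\},\qquad
\mathsf v=\max_{\norm{a}=1}\Big\|\sum_ia_iM_i\Big\|_F .
\]
We use the following known facts.
\begin{enumerate}
\item[(F1)] $\Prob(\norm{M}\ge x)\le(d_1+d_2)e^{-x^2/(2\mathsf s^2)}$ and $\E\norm{M}\le\mathsf s\sqrt{2\log(d_1+d_2)}$ \cite[Theorem 4.1.1]{tropp}.
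\item[(F2)] $\E\norm{M}\le C(\mathsf s+\mathsf v\log^{3/2}(d_1+d_2))$. For symmetric $M$ of order $D$, \cite{bbvh} proves $\E\norm{M}\le2\mathsf s+C(\mathsf s\mathsf v)^{1/2}\log^{3/4}D$. The stated form follows by symmetric dilation and the AM--GM inequality.
\item[(F3)] If $M_j$ are independent $p\times p$ matrices with $0\preceq M_j\preceq aI$, then $\E\norm{\sum_jM_j}\le(e-1)\norm{\sum_j\E M_j}+a\log p$ \cite[Theorem 5.1.1]{tropp}.
\item[(F4)] The least singular value of a standard Gaussian $d_1\times d_2$ matrix, $d_1\ge d_2$, is at least $\sqrt{d_1}-\sqrt{d_2}-x$ with probability at least $1-e^{-x^2/2}$ \cite[Theorem II.13]{ds}.
\item[(F5)] The expectation of a seminorm of a centered Gaussian vector is monotone in the covariance. This follows from Jensen's inequality.
\end{enumerate}

For a subspace $\cF\subseteq\Sym^n$ with orthonormal basis $F_1,\dots,F_p$, define
\[
\Pi(M)=\sum_s\langle F_s,M\rangle F_s,\qquad Y(x)=[F_1x,\dots,F_px]\in\R^{n\times p}.
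\]
The projection $\Pi$ is defined on all square matrices and vanishes on antisymmetric ones. For $F\in\cF$ and $x,z\in\R^n$,
\begin{equation}\label{eq:Y}
\norm{Fx}\le\norm{Y(x)}\,\norm{F}_F,\qquad \norm{\Pi(zx^T)}_F\le\norm{Y(x)}\,\norm{z}.
\end{equation}
Multiplying a matrix on either side by a contraction does not increase $\tn{\cdot}$.

The next proof applies (F2) twice, following the iteration technique of \cite{chaos}.

\begin{lemma}\label{lem:chaos}
Let $n\ge3$ and let $\cF$ be $\beta$-flat with $\beta\ge\ell^4$. Let $g,g'$ be independent centered Gaussian vectors with covariance at most $I$.
\begin{enumerate}
\item[(i)] $\E\,Y(g)^TY(g)\preceq I$, $\ \E\norm{Y(g)}\le\sqrt{6\beta\ell}$, and $\Prob(\norm{Y(g)}^2>10\beta\ell)\le2n^{-3}$.
\item[(ii)] If $\mathcal M:\cF\to\cF$ is a linear contraction for $\norm{\cdot}_F$, then $\E\tn{\mathcal M\Pi(gg'^T)}\le Cn$.
\end{enumerate}
\end{lemma}

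\begin{proof}
(i) For $a\in\R^p$ we have $\E\norm{Y(g)a}^2\le\norm{\sum_sa_sF_s}_F^2=\norm{a}^2$. Also $\E\,Y(g)Y(g)^T\preceq\sum_sF_s^2\preceq\beta I$. Now apply (F1), using $n+p\le2n^2$.

(ii) By (F5) we may take $g,g'$ standard. Put $\tilde F_s=\mathcal MF_s$. Since $\mathcal M$ is a contraction,
\[
\Big\|\sum_sa_s\tilde F_s\Big\|_F\le\norm{a},\qquad \sum_s\norm{\tilde F_sx}^2\le\sum_s\norm{F_sx}^2\le\beta\norm{x}^2 .
\]
The matrix to be bounded is $M=\sum_s(g^TF_sg')\tilde F_s$. We have $\E\norm{M}_F^2\le p\le\beta n$, so it remains to show that $\E\norm{M}\le C\beta$.

Given $g'$, write $M=\sum_ig_iM_i$ with $M_i=\sum_s(F_sg')_i\tilde F_s$. This series has $\mathsf v\le\norm{Y(g')}$ and $\mathsf s=\norm{\Omega}$, where
\[
\Omega=[M_1,\dots,M_n]=\sum_jg'_j\Omega_j,\qquad \Omega_j=\sum_s(F_se_j)^T\otimes\tilde F_s .
\]
By (F2) and part (i), $\E\norm{M}\le C(\E\norm{\Omega}+\ell^2\sqrt\beta)$. For the series $\Omega$ we compute
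\[
\sum_j\Omega_j\Omega_j^T=\sum_s\tilde F_s^2\preceq\beta I,\qquad
\sum_j\Omega_j^T\Omega_j=\Big(\sum_sF_s\otimes\tilde F_s\Big)^2\preceq\beta^2I .
\]
The last step is the Cauchy--Schwarz inequality for $\sum_s(F_s\otimes I)(I\otimes\tilde F_s)$. Moreover, $\norm{\sum_ja_j\Omega_j}_F^2\le\sum_s\norm{F_sa}^2\le\beta\norm{a}^2$. Hence (F2) gives $\E\norm{\Omega}\le C(\beta+\ell^{3/2}\sqrt\beta)$. The claim follows because $\ell^2\le\sqrt\beta$.
\end{proof}

Call an orthogonal projector $Q$ \emph{thin} if $\norm{FQ}_F\le\frac12\norm{F}_F$ for all $F\in\cF$. The next lemma moves a matrix off the range of a thin projector without changing its measurements.

\begin{lemma}\label{lem:thin}
Let $Q$ be thin and put $\bar Q=I-Q$. The map $\mathcal T(F)=\Pi(\bar QF\bar Q)$ is invertible on $\cF$, and its inverse has norm at most $2$. For $M\in\Sym^n$ define the linear maps
\[
\Lambda_Q(M)=\bar Q\,\big(\mathcal T^{-1}\Pi(M)\big)\,\bar Q,\qquad
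\Psi_Q(M)=\bar QM\bar Q+\Lambda_Q(M-\bar QM\bar Q).
\]
Both matrices vanish on the range of $Q$ and have the same image under $\Pi$ as $M$. We have $\norm{\Lambda_Q(M)}_F\le2\norm{\Pi(M)}_F$. If $MQ$ has rank at most one, then $\tn{\Psi_Q(M)}\le6\tn{M}$.
\end{lemma}

\begin{proof}
Every symmetric $M$ satisfies
\[
\norm{M}_F^2-\norm{\bar QM\bar Q}_F^2=\norm{M-\bar QM\bar Q}_F^2\le2\norm{MQ}_F^2 .
\]
Thus $\langle F,\mathcal TF\rangle=\norm{\bar QF\bar Q}_F^2\ge\frac12\norm{F}_F^2$ on $\cF$, which gives the bound on $\mathcal T^{-1}$. All the other claims except the last are immediate from the definitions. For the last one,
\[
\norm{\Psi_Q(M)-M}_F\le3\norm{M-\bar QM\bar Q}_F\le5\norm{MQ}_F\le5\norm{M}.
\]
So both the operator norm and the Frobenius norm grow by a factor of at most $6$.
\end{proof}

Finally, we record the usual calculation for a tridiagonal chain.

\begin{lemma}\label{lem:chain}
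Let $\sigma>0$ and $N\ge1$. For $\omega\in\R^{N+1}$ put
\[
H(\omega)=\sum_{j=1}^N(\omega_{j+1}-\omega_j)^2+\frac1\sigma\norm{\omega}^2 .
\]
Define $\theta>0$ by $2\cosh\theta=2+1/\sigma$, and put $h=e^\theta-1$ and $\zeta=e^{-2N/\sqrt\sigma}$. For every value of $\omega_1$ there is an $\omega$ with $H(\omega)\le h\omega_1^2$. If $\omega_{N+1}=0$, then $H(\omega)\ge(1+\zeta)h\omega_1^2$. If $\sigma\ge2$, then $h\le1$.
\end{lemma}

\begin{proof}
By homogeneity take $\omega_1=1$. For the first claim use $\omega_j=e^{-(j-1)\theta}$. Extending both sums to infinity gives exactly $h$.

Under the constraint $\omega_{N+1}=0$, the minimizer is $\omega_j=\sinh((N+1-j)\theta)/\sinh(N\theta)$. Its value is
\[
1+\frac1\sigma-\omega_2=h+\sinh\theta\,\big(\coth(N\theta)-1\big)\ge h+2\sinh\theta\;e^{-2N\theta}.
\]
The second claim follows from $2\sinh\theta\ge h$ and $\theta\le\sigma^{-1/2}$. Finally, $\sigma\ge2$ gives $e^\theta\le2$.
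\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $g_t=\nabla P(w^{(t)})$ and $\Delta_t=P(w^{(t)})-P^*$. We may assume $\Delta_T>0$. The point $w^{(t)}$ minimizes $P$ on $\spn(g_0,\dots,g_{t-1})$, so $g_t$ is orthogonal to this span. Put $L_t=L\norm{Xg_t}^2/(n\norm{g_t}^2)$. Orthogonality of the gradients, and smoothness along $g_t$, give
\begin{equation}\label{eq:descent}
\sum_{t<T}L_t\le\frac Ln\norm{X}_F^2\le L,\qquad
\Delta_t-\Delta_{t+1}\ge\frac{\norm{g_t}^2}{2(\lambda+L_t)} .
\end{equation}

Suppose that $\Delta_T>2^{-k}\Delta_0$ for an integer $k\ge1$. Split $\{0,\dots,T-1\}$ into at most $k$ groups according to the interval $(2^{-j}\Delta_0,2^{1-j}\Delta_0]$ that contains $\Delta_t$. Consider a group with first index $s$. For $t$ in this group,
\[
\Delta_s/2\le\Delta_t\le g_t^T(w^{(t)}-w^*)=g_t^T(w^{(s)}-w^*).
\]
Strong convexity gives $\norm{w^{(s)}-w^*}^2\le2\Delta_s/\lambda$. By Bessel's inequality and \eqref{eq:descent}, the sums over the group satisfy
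\[
\sum_t\frac1{\norm{g_t}^2}\le\frac8{\lambda\Delta_s},\qquad
\sum_t\frac{\norm{g_t}^2}{\lambda+L_t}\le2\Delta_s .
\]
The Cauchy--Schwarz inequality now gives $\sum_t(1+L_t/\lambda)^{-1/2}\le4$ for each group. Summing over the groups and using Jensen's inequality with \eqref{eq:descent}, we obtain
\[
k\ge x:=\frac T4\Big(1+\frac\kappa T\Big)^{-1/2}.
\]
Hence $\Delta_T\le2^{-k}\Delta_0$ for $k=\lceil x\rceil-1$, which proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:flat}}

Compress all matrices to $V$, so that $I$ denotes the identity on $V$. Let $A_1,\dots,A_m$ span $\cA$. For $\Sigma=S^2$ with $S\succeq0$, put $\tilde A_a=SA_aS$. Let $\Gamma(\Sigma)$ be the Gram matrix of the $\tilde A_a$, with entries $\tr(A_a\Sigma A_b\Sigma)$. For $\eta>0$ define
\[
M_\eta(S)=\sum_{a,b}\big[(\eta I_m+\Gamma(S^2))^{-1}\big]_{ab}\,\tilde A_a\tilde A_b .
\]
Diagonalizing $\Gamma(S^2)$ shows that
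\begin{equation}\label{eq:Meta}
M_\eta(S)=\sum_s\frac{\mu_s}{\mu_s+\eta}F_s^2 ,
\end{equation}
where the $\mu_s$ are its positive eigenvalues and the $F_s$ form an orthonormal basis of $S\cA S$. In particular, $M_\eta(S)$ is positive semidefinite, has trace at most $m$, and decreases as $\eta$ grows.

Consider the following function of $\Sigma\succ0$:
\[
\tfrac12\log\det\big(\eta I_m+\Gamma(\Sigma)\big)+\beta\big(\tr\Sigma-\log\det\Sigma\big).
\]
The first term is bounded below and the second has compact sublevel sets, so there is a minimizer $S_\eta^2$. Differentiating along $\Sigma=S_\eta(I+tD)S_\eta$ at $t=0$, for every symmetric $D$, gives
\[
M_\eta(S_\eta)=\beta(I-S_\eta^2).
\]
It follows that $S_\eta\preceq I$, that $\tr(I-S_\eta^2)\le m/\beta$, and that $M_{\eta'}(S_\eta)\preceq\beta I$ for all $\eta'\ge\eta$.

Let $S$ be a limit point of $S_\eta$ as $\eta\to0$. The first two bounds pass to the limit. By continuity, $M_{\eta'}(S)\preceq\beta I$ for each fixed $\eta'>0$. Letting $\eta'\to0$ in \eqref{eq:Meta} shows that $S\cA S$ is $\beta$-flat. Extend $S$ by zero on $V^\perp$.\qed

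\subsection{Proof of Lemma~\ref{lem:mask}}

Let $\cF=S\cA S$. Since $\langle A,SMS\rangle=\langle SAS,M\rangle$,
\begin{equation}\label{eq:transfer}
\Pi(M)=\Pi(M')\quad\Longrightarrow\quad SMS\equiv_\cA SM'S .
\end{equation}
For $v\in U$, let $\hat v$ be the vector in $U$ with $S\hat v=v$. Then $\norm{\hat v}\le2\norm{v}$.

Write $u=g/\norm{g}$, where $g$ is standard Gaussian in $R$. Independently, let $G$ have $k=\lceil\delta n\rceil$ independent columns $g_1,\dots,g_k$ that are standard Gaussian in $U$. Let $Q_0$ be the projector onto the range of $G$, and put $Z=\spn(\hat g_1,\dots,\hat g_k)$. Thus $SZ$ is the range of $Q_0$. We list five events. For large $n$, each fails with probability at most $0.04$.

\medskip
\noindent\emph{Event 1:} $G$ has rank $k$, and $\norm{FQ_0}_F^2\le\frac18\norm{F}_F^2$ for all $F\in\cF$.

For $F=\sum_sa_sF_s$ we have $\norm{FG}_F^2=a^T\big(\sum_jY(g_j)^TY(g_j)\big)a$. Replace each summand of norm above $10\beta\ell$ by zero. By Lemma~\ref{lem:chaos}(i), with probability $1-o(1)$ this changes nothing. By (F3) and \eqref{eq:beta}, the truncated sum has expected norm at most $2k+20\beta\ell^2\le24\delta n$. Its norm is therefore at most $2400\,\delta n$ with probability at least $0.99$. By (F4), with probability $1-o(1)$ the least singular value of $G$ is at least $\sqrt n/2$, so $Q_0\preceq\frac4nGG^T$. The event follows because $9600\,\delta<1/8$.

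\medskip
\noindent\emph{Event 2:} $\norm{g}^2\ge\delta n/4$ and $\norm{Q_0Sg}^2\le\frac12\norm{Sg}^2$.

The first bound follows from Chebyshev's inequality. Given $g$, the ratio $\norm{Q_0Sg}^2/\norm{Sg}^2$ has mean $k/\dim U\le3\delta$, so the second follows from Markov's inequality.

\medskip
\noindent\emph{Event 3:} $\norm{Y(\hat g)}^2\le40\beta\ell$ and $\norm{Y(\xi)}^2\le10\beta\ell$, where $\xi=(I-Q_0)Sg$.

This is Lemma~\ref{lem:chaos}(i), applied conditionally on $G$.

\medskip
\noindent\emph{Event 4:} $\tn{M}\le Cn$, where $M=\Xi+\Pi(\hat g\hat g^T-\Xi)$ and $\Xi=\E\,\hat g\hat g^T$.

Since $0\preceq\Xi\preceq4I$, we have $\tn{\Xi}\le8n$. Let $\hat g^\circ$ be an independent copy of $\hat g$. By Jensen's inequality,
\[
\E\tn{\Pi(\hat g\hat g^T-\Xi)}\le\E\tn{\Pi(\hat g\hat g^T-\hat g^\circ\hat g^{\circ T})}
=\E\tn{\Pi\big((\hat g+\hat g^\circ)(\hat g-\hat g^\circ)^T\big)}.
\]
The vectors $\hat g\pm\hat g^\circ$ are independent and Gaussian with covariance at most $8I$. Apply Lemma~\ref{lem:chaos}(ii) and Markov's inequality.

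\medskip
\noindent\emph{Event 5:} if Event 1 holds, then $\E_{g'}\tn{\Lambda_{Q_0}(\hat g\hat g'^T+\hat g'\hat g^T)}\le Cn$, where $g'$ is standard Gaussian in $Z$.

Condition on $G$. Apply Lemma~\ref{lem:chaos}(ii) with $\mathcal M=\frac12\mathcal T^{-1}$, where $\mathcal T$ is the map of Lemma~\ref{lem:thin} for $Q_0$. Then apply Markov's inequality in $g$.

\medskip
All five events hold together with probability at least $3/4$. Assume that they do. Let $Q=Q_0+\xi\xi^T/\norm{\xi}^2$, which is the projector onto $SZ+\R Su$. By Event 2, $\norm{\xi}^2\ge\norm{g}^2/8\ge\delta n/32$. By \eqref{eq:Y} and Events 1 and 3, for $F\in\cF$ and large $n$,
\[
\norm{FQ}_F^2\le\Big(\frac18+\frac{320\,\beta\ell}{\delta n}\Big)\norm{F}_F^2\le\Big(\frac18+\frac{320}\ell\Big)\norm{F}_F^2\le\frac14\norm{F}_F^2 .
\]
Thus $Q$ is thin. So is the projector $Q_1\preceq Q$ onto $\R Su$. For (a), (b) and (c) take, respectively,
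\[
S\,\Lambda_{Q_1}(\hat u\hat z^T+\hat z\hat u^T)\,S,\qquad
\frac{S\,\Psi_{Q_1}(M)\,S}{\norm{g}^2},\qquad
\cE(v)=S\,\Psi_Q\big(\Lambda_{Q_0}(\hat u\hat v^T+\hat v\hat u^T)\big)\,S .
\]
The required equivalences follow from \eqref{eq:transfer} and Lemma~\ref{lem:thin}. All three matrices have range in $V$ and vanish on $u$, and the third also vanishes on $Z$.

It remains to check the norms. By \eqref{eq:Y} and Events 2 and 3, the first matrix has Frobenius norm at most
\[
8\norm{Y(\hat u)}\norm{z}\le C\sqrt{\beta\ell/n}\,\norm{z}\le C\norm{z}/\sqrt\ell .
\]
The bound in (b) follows from Events 2 and 4 and Lemma~\ref{lem:thin}, since $Q_1$ has rank one. In (c), the argument of $\Psi_Q$ vanishes on the range of $Q_0$, so its product with $Q$ has rank at most one. The bound then follows from Events 2 and 5 and Lemma~\ref{lem:thin}.\qed

\subsection{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

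The constants $C$ below do not depend on $t$ or on $c_0$. We choose $c_0\le1/5$ small in terms of them, and then choose $n_0$. By \eqref{eq:beta}, we may assume that $72\le\gamma\le n/2$.

At stage $t$ the oracle holds orthonormal vectors $u_0,\dots,u_t$ and a matrix $K_t=\gamma J_t+B_t$ with unit diagonal. It also holds a space $\cA_t$ that contains the diagonal matrices, subspaces $W_t,Z_t\subseteq\R^n$, and a linear map $\cE_t:Z_t\to\Sym(W_t\cap Z_t^\perp)$. We maintain three properties.
\begin{enumerate}
\item[(I1)] $B_tu_j=0$ for $j\le t$, and $B_t\succeq\frac18I_{W_t}$. In particular, $W_t\perp u_0,\dots,u_t$.
\item[(I2)] $\dim Z_t\ge\delta n$, and $\cE_t(v)\equiv_{\cA_t}u_tv^T+vu_t^T$ for $v\in Z_t$. Also $\E\tn{\cE_t(g')}\le C\sqrt n$ for $g'$ standard Gaussian in $Z_t$.
\item[(I3)] $\norm{B_t-I}_F^2\le5\gamma(t+1)$.
\end{enumerate}

\medskip
\noindent\emph{Initialization.}
Let $\cA_0$ be the diagonal matrices, $W_0=u_0^\perp$ and $B_0=\frac{n-\gamma\tau^2}{n-1}I_{W_0}$. Then $K_0$ has unit diagonal and (I1) holds. Property (I3) holds because $\norm{B_0-I}_F^2\le1+\gamma^2/(n-1)$.

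For (I2), form $\lfloor n/4\rfloor$ disjoint groups of four coordinates. Let $f_k,f_k',f_k''$ be supported on group $k$, with entries $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$ there. Let $Z_0$ be the span of the $f_k$, and put
\[
\cE_0\Big(\sum_k\frac{v_k}2f_k\Big)=\sum_k\frac{v_k}{2\sqrt n}\big(f_k'f_k''^T+f_k''f_k'^T\big).
\]
The matrix $\cE_0(v)$ vanishes on $u_0$ and on $Z_0$. It has the same diagonal as $u_0v^T+vu_0^T$, because the entrywise product of $f_k'$ and $f_k''$ is $f_k$. Finally, $\norm{\cE_0(v)}=2\max_k|v_k|/\sqrt n$ and $\norm{\cE_0(v)}_F\le3\norm{v}/\sqrt n$. Since $\beta\ge\ell^4$, these give (I2).

\medskip
\noindent\emph{Choosing the next vector.}
Let $t<N$. Answer the next $q$ queries, if there are any, according to $K_t$. Let $\cA_{t+1}$ be spanned by $\cA_t$, these queries and $B_t-I$. Its dimension is at most $n+N(q+1)\le2nN$.

Let $V$ be spanned by the eigenvectors of $B_t$ with eigenvalue in $[\frac12,\frac32]$. Then $V\perp u_0,\dots,u_t$. By (I3) and \eqref{eq:param}, the codimension of $V$ is at most $20\gamma N\le\delta n/16$. Apply Lemma~\ref{lem:flat} to $V$ and $\cA_{t+1}$. By \eqref{eq:codim}, the resulting subspace $U$ has codimension at most $\delta n/8$ in $\R^n$.

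Let $R$ be the set of all $v\in Z_t$ such that
\begin{equation}\label{eq:R}
v\in U,\qquad B_tv\in U,\qquad \cE_t(v)\equiv_{\cA_{t+1}}u_tv^T+vu_t^T .
\end{equation}
If $t=N-1$, the method has now produced its output $\alpha$, and we also require $v\perp\alpha$. By (I2), the third condition in \eqref{eq:R} amounts to at most $q+1$ linear equations. Hence
\[
\dim R\ge\delta n-\delta n/4-(q+2)\ge\delta n/2 .
\]

Let $g$ be standard Gaussian in $R$ and let $u=g/\norm{g}$. By (F5) and (I2),
\[
\E\norm{g}\cdot\E\tn{\cE_t(u)}=\E\tn{\cE_t(g)}\le C\sqrt n .
\]
So $\tn{\cE_t(u)}\le C$ with probability at least $1/2$. We can therefore fix a unit vector $u\in R$ that satisfies both this bound and the conclusions of Lemma~\ref{lem:mask} for $\cA_{t+1}$. Put $u_{t+1}=u$ and $W_{t+1}=V\cap u^\perp$. Part (c) of that lemma supplies $Z_{t+1}$ and $\cE_{t+1}$. Thus (I2) holds at stage $t+1$ with the absolute constant of Lemma~\ref{lem:mask}, and constants do not accumulate.

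\medskip
\noindent\emph{Updating the background.}
Put $O=I-uu^T$ and $z=B_tu-\frac12(u^TB_tu)u$. Then $z\in U$, $\norm{z}\le9/4$ and $B_t-OB_tO=uz^T+zu^T$. Let $E_a$ be the matrix given by Lemma~\ref{lem:mask}(a) for this $z$, and let $E_b$ be the matrix given by part (b). Define
\[
B_{t+1}=OB_tO+E_a-2\gamma E_b+\gamma\tau_t\cE_t(u).
\]
By \eqref{eq:J},
\[
K_{t+1}-K_t=\big(E_a-uz^T-zu^T\big)+2\gamma\big(uu^T-E_b\big)+\gamma\tau_t\big(\cE_t(u)-u_tu^T-uu_t^T\big).
\]
Each bracket is orthogonal to $\cA_{t+1}$. Therefore
\begin{equation}\label{eq:consistent}
K_{t+1}\equiv_{\cA_{t+1}}K_t ,
\end{equation}
and in particular $K_{t+1}$ has unit diagonal.

If $\tn{E}\le C$, then $\norm{\gamma E}\le Cc_0$ and $\norm{\gamma E}_F\le C\sqrt{c_0\gamma}$. For small $c_0$ and large $n$ we thus have
\begin{equation}\label{eq:small}
\norm{E_a}_F,\ \norm{2\gamma E_b},\ \norm{\gamma\cE_t(u)}\le\tfrac1{16},\qquad
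\norm{2\gamma E_b}_F+\norm{\gamma\cE_t(u)}_F\le\sqrt\gamma .
\end{equation}

\medskip
\noindent\emph{Verifying (I1).}
Every term of $B_{t+1}$ vanishes on $u_0,\dots,u_t$. Every term also vanishes on $u$; for $\cE_t(u)$ this holds because $u\in Z_t$.

Averaging the bounds $B_t\succeq\frac18I_{W_t}$ and $B_t\succeq\frac12I_V$ gives $B_t\succeq\frac1{16}I_{W_t}+\frac14I_V$. Since $\cE_t(u)\in\Sym(W_t)$, \eqref{eq:small} yields
\[
B_t+\gamma\tau_t\cE_t(u)\succeq\tfrac14I_V .
\]
Multiply by $O$ on both sides. This leaves $\cE_t(u)$ unchanged and turns $I_V$ into $I_{W_{t+1}}$. The remaining term $E_a-2\gamma E_b$ lies in $\Sym(W_{t+1})$ and has norm at most $1/8$. Hence $B_{t+1}\succeq\frac18I_{W_{t+1}}$.

\medskip
\noindent\emph{Verifying (I3).}
Because $B_t-I\in\cA_{t+1}$, equations \eqref{eq:consistent} and \eqref{eq:J} give
\[
\langle B_t-I,B_{t+1}-B_t\rangle=-\gamma\langle B_t-I,J_{t+1}-J_t\rangle=-2\gamma\,(u^TB_tu-1)\le\gamma .
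\]
By \eqref{eq:small}, $\norm{B_{t+1}-B_t}_F^2\le(6+\sqrt\gamma)^2\le3\gamma$. So $\norm{B_{t+1}-I}_F^2\le\norm{B_t-I}_F^2+5\gamma$.

\medskip
\noindent\emph{Conclusion.}
The spaces $\cA_t$ are increasing. By \eqref{eq:consistent}, the matrix $K=K_N$ therefore agrees with every answer that was given. The method is deterministic, so on the fixed matrix $K$ it makes the same queries and returns the same $\alpha$. By construction, $u_N^T\alpha=0$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $N=\lceil nT/q\rceil$, so that $N\le CT$. For small $c$ and large $n$, the parameters \eqref{eq:param} satisfy \eqref{eq:beta}. Put $L_0=\phi''(0)$ and
\[
\sigma=\frac{\gamma L_0}{\lambda n}=\frac{c_0\kappa_0}\beta ,
\]
and take $H,h,\zeta$ from Lemma~\ref{lem:chain}. Since $\beta\le C(T+\ell^4)$, we have $\zeta\ge\rho_T$ when the constant in $\rho_T$ is large enough. None of these quantities depends on $\tau$.

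For a given $\tau$, take $K=\gamma J_N+B$ from Lemma~\ref{lem:oracle}. The rank of $B$ is at most $n-N-1$, so $B=X'X'^T$ for some $X'\in\R^{n\times(d-N-1)}$. Let
\[
X=\big[\sqrt\gamma(\tau u_0-u_1),\ \sqrt\gamma(u_1-u_2),\ \dots,\ \sqrt\gamma(u_{N-1}-u_N),\ \sqrt\gamma\,u_N,\ X'\big].
\]
Then $XX^T=K$, so the rows of $X$ are unit vectors. For $w=(\omega,w')$ with $\omega\in\R^{N+1}$,
\begin{equation}\label{eq:Xw}
Xw=\sqrt\gamma\,\tau\omega_1u_0+\sqrt\gamma\sum_{j=1}^N(\omega_{j+1}-\omega_j)u_j+X'w',
\end{equation}
and the terms on the right are mutually orthogonal. By \eqref{eq:map} and $u_N^T\alpha=0$, the output of the method has $\omega_{N+1}=0$.

\medskip
\noindent\emph{Part (ii).}
The assumption on $\kappa_0$ gives $\sigma\ge2$, so we may take $\tau=\sqrt h\le1$. By \eqref{eq:Xw},
\[
2nP(w)=(\sqrt\gamma\,\tau\omega_1-\sqrt n)^2+\gamma H(\omega)+\norm{X'w'}^2+\lambda n\norm{w'}^2 .
\]
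For $a>0$, the minimum over $\omega_1$ of $(\sqrt\gamma\tau\omega_1-\sqrt n)^2+\gamma a\omega_1^2$ is $na/(a+\tau^2)$. By Lemma~\ref{lem:chain}, $P^*\le1/4$, while the output satisfies $P(w)\ge\frac{1+\zeta}{2(2+\zeta)}$. The difference is at least $\frac{\zeta}{4(2+\zeta)}\ge\zeta/12$.

\medskip
\noindent\emph{Part (i).}
We let $\tau\to0$ with all other parameters fixed. Write $w=\tau v$ and $v=(\omega,v')$. We have $|x_i^Tv|\le\norm{v}$ and $\one^TXv=\sqrt{n\gamma}\,\tau\omega_1$. Taylor's formula at $0$ and \eqref{eq:Xw} therefore give
\begin{equation}\label{eq:taylor}
\frac n{\tau^2}\big(P(\tau v)-P(0)\big)=\phi'(0)\sqrt{n\gamma}\,\omega_1+\frac{L_0\gamma}2H(\omega)+\frac{L_0}2\norm{X'v'}^2+\frac{\lambda n}2\norm{v'}^2+o(1).
\end{equation}
The error term is uniform over bounded sets of $v$ and over all the data sets constructed above.

Put $a_*=n\phi'(0)^2/(2L_0h)>0$. Take $v'=0$ and the best multiple of the test vector in Lemma~\ref{lem:chain}. This gives
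\[
\frac n{\tau^2}\big(P(0)-P^*\big)\ge a_*-o(1),
\]
so $P(0)>P^*$ for small $\tau$. If the output has $P(w)>P(0)$, the claim is immediate. Otherwise, strong convexity gives
\[
\norm{w}\le\frac{2\norm{\nabla P(0)}}\lambda=\tau\cdot\frac{2|\phi'(0)|\sqrt{\gamma/n}}\lambda .
\]
Thus $v=w/\tau$ lies in a ball that does not depend on $\tau$. Since $\omega_{N+1}=0$, Lemma~\ref{lem:chain} and \eqref{eq:taylor} give
\[
\frac n{\tau^2}\big(P(0)-P(w)\big)\le\frac{a_*}{1+\zeta}+o(1).
\]
Consequently,
\[
\frac{P(w)-P^*}{P(0)-P^*}\ge\frac\zeta{1+\zeta}-o(1),
\]
which is at least $\zeta/3$ for small enough $\tau$.\qed

\subsection{Proof of Corollaries~\ref{cor:tight}, \ref{cor:bits} and \ref{cor:cd}}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Note that $T_*^{3/2}/\sqrt\kappa=\log(1/\epsilon)$ and $T_*\le\kappa$. For $T\ge T_*$ we have $T/(T+\kappa)\ge T_*/(2\kappa)$. By Theorem~\ref{thm:upper}, a large constant multiple of $T_*$ epochs is therefore enough.

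For the lower bound take $T=\lfloor aT_*\rfloor$, where $a$ is a small absolute constant. For large $n$ we have $1\le T\le cn/\ell^2$ and $T+\ell^4\le2T_*$. By Theorem~\ref{thm:lower}(i), the worst-case relative error after $nT$ queries is at least
\[
\tfrac13\epsilon^{\sqrt2Ca}>\tfrac13\sqrt\epsilon\ge\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Run the method with each of the $2^b$ seeds. Evaluate $P$ at each output $\alpha$ by querying the $n$ entries of $K\alpha$, and return the best output. This is a deterministic method that reaches relative accuracy $\epsilon$ with at most $2^b(m+n)$ queries. The last claim follows from Corollary~\ref{cor:tight}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cd}]
Take the quadratic loss and $\lambda=1/n$. For unit vectors $x_i$, the matrix $A=K+I$ belongs to the stated class. Each value or partial derivative of $f$ can be computed with one query to $K$. Let $\alpha^*=A^{-1}\one$, so that $w^*=w(\alpha^*)$. Since $\norm{K}\le n$,
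\[
P(w(\alpha))-P^*=\frac1{2n}(\alpha-\alpha^*)^TKA(\alpha-\alpha^*)\le f(\alpha)-f(\alpha^*).
\]
Also $f(0)-f(\alpha^*)\le n/2$. Relative accuracy $n^{-2}$ for $f$ thus implies $P(w(\alpha))-P^*\le1/(2n)$.

Now apply Theorem~\ref{thm:lower}(ii) with $\kappa_0=n$ and $T=\lfloor an^{1/3}\ell^{2/3}\rfloor$, where $a$ is a small absolute constant. For large $n$, any deterministic algorithm with at most $nT$ evaluations has $P(w(\alpha))-P^*\ge n^{-1/2}/12>1/(2n)$ on some data set.
\end{proof}

\end{document}
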